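# Laplace Spectra of Hypersurfaces under Topological Noise: The Sharp Threshold for Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of the Laplace-Beltrami operator is widely used to describe a shape known only through sample points. When two parts of the shape nearly touch, noise can fuse them. Dey, Ranjan and Wang showed that the Gaussian-weighted graph Laplacian hardly notices such topological noise. Their result leaves open whether the spectrum of the hidden shape itself can still be recovered.

We settle this question for hypersurfaces of bounded curvature, up to constants depending only on the dimension. Suppose that the principal curvatures are at most $1$ and that each unit ball contains volume at most $m$. Different sheets may be arbitrarily close. The noise may move volume by $\delta$ and rescale it by $1+O(\delta)$. If $\delta\le c\,m^{-5/4}$, the noisy data determine the isotopy class, and they determine all Laplace-Beltrami eigenvalues with relative error $O(\delta+m^2\delta^2)$. This error is optimal throughout the range. If $\delta\ge C\,m^{-5/4}$, the data do not even determine the number of components.

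## 1 Introduction

Many methods in shape analysis and manifold learning compute a discrete Laplacian from a point cloud in order to approximate the Laplace-Beltrami operator of a hidden manifold $M$. A familiar difficulty arises when two sheets of $M$ come closer than the noise level, as when a hand rests against a body. The data may then come from a manifold $N$ with a different topology and a very different intrinsic metric.

Dey, Ranjan and Wang [10] modeled this by allowing arbitrary changes inside balls of radius $\delta$, provided that volume is nearly preserved. They proved that the graph Laplacians of samples from $M$ and $N$ have close spectra. They also explained why this does not relate the two manifold Laplacians, and they asked about Wasserstein perturbations and about eigenfunctions. In effect, the graph Laplacian is stable because it fuses the nearby sheets in both inputs.

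In this paper we ask how much topological noise can be *undone*. The volume condition of [10] is what makes this possible. The sheets of an embedded hypersurface are ordered, and the volume of a blurred stack tells how many sheets it contains. However, a sheet can gain volume by wrinkling, and the noise can carry volume sideways. The competition between these effects leads to the exponent $5/4$.

**Related work.** Belkin and Niyogi [4] proved spectral convergence of the graph Laplacian for noiseless samples. Stability under perturbations given by a diffeomorphism was studied in [9]. Burago, Ivanov and Kurylev [7] proved stability of Laplacians at a fixed scale under a transport-type closeness of measures, which we adopt. Divol [11] extended this theory to a broad class of measures. For noise $\delta$ and bandwidth $\varepsilon$, Ageev and Aizenbud [1] approximate each fixed manifold eigenvalue within $O(\varepsilon+\delta/\varepsilon)$. This bound is never smaller than order $\sqrt\delta$, and its constants depend on the manifold.

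The standard guarantees for recovering topology [2, 3, 8, 17] require the noise to be small compared with a feature size such as the reach. These sizes tend to zero as two sheets approach. Tinarrage [18] handles immersed manifolds by separating sheets according to their tangent planes, and excludes tangential contact.

Several of our ingredients are classical. These are local graph representations under curvature bounds [6, 15], the description of touching sheets by integer multiplicities [5, 12], and the use of corrugations to add length [16]. We are not aware of earlier work that identifies a noise threshold or an optimal error in terms of the number of sheets.

**Contributions.** Let $m$ bound the volume in a unit ball, and hence, up to a constant, the number of nearby sheets. We obtain matching upper and lower bounds in each of the following regimes.

| Noise level, up to constants | Isotopy class | Optimal relative error of the spectrum |
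|---|---|---|
| $\delta\le m^{-2}$ | determined | $\Theta(\delta)$ |
| $m^{-2}\le\delta\le m^{-5/4}$ | determined | $\Theta(m^2\delta^2)$ |
| $\delta\ge m^{-5/4}$ | not determined | unbounded |

The bounds hold for all eigenvalues at once and do not involve the distance between sheets. The breakdown is abrupt: just below the threshold, the error is still only $O(m^{-1/2})$. Since the noise model of [10] is a special case of ours, samples from $N$ determine the topology and approximate the spectrum of $M$. Section 6 discusses the hypotheses and the limits of these results.

## 2 Problem Formulation

**Hypersurfaces.** Fix $k\ge1$. For $m\ge1$, let $\mathcal H(m)$ be the class of smooth compact embedded hypersurfaces $M\subset\mathbb R^{k+1}$ without boundary such that:

- all principal curvatures lie in $[-1,1]$;
- the volume measure $\mu_M$ gives mass at most $m$ to each unit ball.

We do not require $M$ to be connected. Its Laplace-Beltrami eigenvalues are $0=\lambda_1(M)\le\lambda_2(M)\le\cdots$. The constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $k$.

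**$(\delta,\eta)$-closeness.** Let $X^\delta$ be the closed $\delta$-neighborhood of a set $X$. Following [7], two finite measures are *$(\delta,\eta)$-close* if, for all Borel sets $X$,

$$\mu(X)\le e^\eta\nu(X^\delta)\quad\text{and}\quad\nu(X)\le e^\eta\mu(X^\delta).\tag{2.1}$$

We call two manifolds close if their volume measures are. The parameters add under composition, and the supports of $(\delta,\eta)$-close measures are within Hausdorff distance $\delta$. Moving each unit of mass by at most $\delta$ produces a $(\delta,0)$-close measure.

In the model of [10], $N$ is the image of $M$ under a map with displacement at most $\delta$ and Jacobian in $[1-\delta,1+\delta]$, except on pairs of anomalous regions. Each pair lies in a ball of radius $\delta$ and has volume ratio in the same interval. Such $M$ and $N$ are $(2\delta,2\delta)$-close for $\delta\le1/2$. Indeed, if $X$ meets an anomalous region, then $X^{2\delta}$ contains the whole corresponding region.

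**High level framework.** Two hypersurfaces that explain the same data are close to each other. So we compare two close members $M,M'$ of $\mathcal H(m)$, in two steps.

*Step 1.* We match the local sheets of $M$ and $M'$ in order, consistently between neighborhoods.

*Step 2.* We turn this matching into an isotopy and a nearly isometric diffeomorphism.

Throughout, we write

$$\omega=\delta+m^2\delta^2.$$

**THEOREM 2.1.** *Let $M,M'\in\mathcal H(m)$ be $(\delta,\eta)$-close, where $0<\delta\le c\,m^{-5/4}$ and $\eta\le c/m$. Then $M$ and $M'$ are ambient isotopic. There is a diffeomorphism $\Phi:M\to M'$ that moves points by $O(\omega)$ and changes lengths by a factor $1+O(\omega)$. Moreover,*

$$e^{-C\omega}\lambda_i(M)\le\lambda_i(M')\le e^{C\omega}\lambda_i(M)\qquad\text{for every }i.$$

Section 5 shows that neither the error nor the threshold can be improved.

**THEOREM 2.2.** *Let $m\ge C$.*

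*(i) For every $0<\delta\le c\,m^{-5/4}$ there are $(\delta,\delta)$-close $M,M'\in\mathcal H(m)$ and an index $i$ with $0<\lambda_i(M')\le e^{-c\omega}\lambda_i(M)$.*

*(ii) For $\delta=C\,m^{-5/4}$ there are $(\delta,\delta)$-close $M,M'\in\mathcal H(m)$ with equal volumes and different numbers of components.*

The following consequence for point clouds is proved in Appendix C. It applies in particular to $\nu=\mu_N$, with no restriction on the curvature or topology of $N$.

**COROLLARY 2.1.** *Let $M\in\mathcal H(m)$ have volume $V$. Let $\nu$ be $(\delta,\eta)$-close to $\mu_M$, with $\delta\le c\,m^{-5/4}$ and $\eta=c/m$ for a sufficiently small $c$. For $0<\beta<1$, draw*

$$n\ge C\,m^2V\delta^{-k}\log\big(V\delta^{-k}/\beta\big)$$

*independent points from the normalization of $\nu$, and give each mass $V/n$. With probability at least $1-\beta$, the resulting measure is $(11\delta,3\eta)$-close to $\mu_M$. In that event, every $M'\in\mathcal H(m)$ that is $(11\delta,3\eta)$-close to this measure satisfies the conclusions of Theorem 2.1.*

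## 3 Step 1: Matching the Sheets

Let $M,M'$ be as in Theorem 2.1, with volume measures $\mu,\mu'$. We will choose two small constants, first $h$ and then $\theta$. Hidden constants in this section do not depend on $\theta$. Replacing $m$ by a constant multiple only changes $c$ and $C$ in the theorem. We may therefore assume that

$$m\ge\theta^{-4},\qquad\delta\le\theta^2m^{-5/4},\qquad\eta\le\theta/m,\tag{3.1}$$

and that each chart below has at most $m$ sheets in total.

### 3.1 Charts and counting functions

Let $\alpha$ be the largest angle between $T_pM$ and $T_{p'}M'$ over pairs with $|p-p'|\le\delta$, or $\sqrt\delta$ if that is larger. The next two observations are proved in Appendix A.

**OBSERVATION 3.1.** *We have $\alpha^2\lesssim m\delta$. Tangent planes of $M$ or $M'$ at points a distance $d$ apart make an angle $O(\sqrt d+\alpha)$.*

*There is also a constant $\rho>0$ with the following property. Given $p\in M$, take orthonormal coordinates $(x,z)\in\mathbb R^k\times\mathbb R$ centered at $p$, with $T_pM=\{z=0\}$. In $B(p,\rho)$, the manifolds $M$ and $M'$ are the unions of the graphs of $O(m)$ smooth functions $u_1<u_2<\cdots$ and $v_1<v_2<\cdots$, respectively. These functions are defined on $\mathbb R^k$, with slopes at most $1/10$ and Hessians $O(1)$.*

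We call this a *chart* at $p$, and we call the graphs its *sheets*.

**OBSERVATION 3.2.** *Suppose that $\alpha^2/\delta$ exceeds a large constant. Then some chart has a sheet $v_j$, points $x_\pm$ with $|x_\pm|\lesssim\alpha$, and indices with $i_+-i_-+1\gtrsim\alpha^2/\delta$, such that*

$$v_j-u_{i_+}\ge c\alpha^2\ \text{ on }B(x_+,c\alpha),\qquad u_{i_-}-v_j\ge c\alpha^2\ \text{ on }B(x_-,c\alpha).$$

**Flow coordinates.** Fill space with *leaves*: the graphs $(1-t)u_i+tu_{i+1}$ for $0\le t\le1$, the downward translates of the lowest $u_i$, and the upward translates of the highest. Let $\xi$ be the upward unit normal field of the leaves. Let $\Psi(a,z)$ be the point at height $z$ on the flow line of $\xi$ through $(a,0)$.

We use $(a,z)$ as coordinates, and keep the same name for a graph in either coordinate system. The leaf through a point $y$ is denoted $\ell_y$. Put $\Omega=\{|a|,|z|\le4h\}$. The following claim is proved in Appendix B.

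**CLAIM 3.1.** *For small $h$, the following hold with constants independent of $h$.*

*(i) $\Psi$ is $O(1)$-bi-Lipschitz on $\{|z|\le1\}$. There, leaves and sheets are $O(1)$-Lipschitz graphs over $a$.*

*(ii) There is a positive function $J$, with $J$, $1/J$ and $\partial_zJ$ all $O(1)$, such that in $\Omega$ the volume element is $J\,da$ on $M$ and $(1+O(\alpha^2))J\,da$ on $M'$.*

*(iii) If $f$ is a leaf, $g$ is a leaf or a sheet, and $g$ lies in $\Omega$ over $a$ and $a'$, then*

$$|f(a)-g(a)|\lesssim|f(a')-g(a')|+|a-a'|^2+\alpha^2.$$

*The term $\alpha^2$ may be omitted when $g$ is a leaf.*

Define the counting functions

$$F(a,z)=\#\{i:u_i(a)\le z\},\qquad F'(a,z)=\#\{j:v_j(a)\le z\},\qquad G=F-F'.$$

### 3.2 Partner sheets

The following key lemma is proved in Section 3.3.

**LEMMA 3.1.** *In every chart there are an integer $b$ and a number $w=O(\omega)$ such that, for all $|a|,|z|\le h$,*

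$$\int_{-h}^h|G(a,t)-b|\,dt\lesssim\theta,\tag{3.2}$$

$$F(a,z-w)\le F'(a,z)+b\le F(a,z+w).\tag{3.3}$$

Call $u_i$ and $v_{i-b}$ *partners*. This pairing preserves order.

**THEOREM 3.1.** *There is a constant $\rho_1>0$ such that the following hold.*

*(i) In the chart at $p$, the sheet through any point of $M$ or $M'$ in $B(p,\rho_1)$ has a partner, which passes within $O(\omega)$ of that point.*

*(ii) If $y\in M$ and $y'\in M'$ lie in $B(p,\rho_1)\cap B(\tilde p,\rho_1)$, then they lie on partners in the chart at $p$ exactly when they do so in the chart at $\tilde p$.*

*Proof.* Take $\rho_1$ small, so that in particular $B(p,10\rho_1)$ lies in $\{|a|,|z|\le h/2\}$. For a point $(a,u_i(a))$ of this ball, (3.3) gives $F'(a,u_i(a)+w)+b\ge i$. It also gives $F'(a,z)+b<i$ for $z<u_i(a)-w$. So $v_{i-b}$ exists and $|v_{i-b}(a)-u_i(a)|\le w$. The same argument applies to points of $M'$, proving (i).

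For (ii), the vertical axes of the two charts are nearly parallel. Each counting function jumps by one across its hypersurface and is locally constant elsewhere. Hence, almost everywhere in $B(p,5\rho_1)$,

$$\tilde F=\pm F+b_1,\qquad\tilde F'+\tilde b=\pm(F'+b)+b_2,$$

with a common sign and integers $b_1,b_2$. By (3.2), both $G-b$ and $\tilde G-\tilde b$ vanish on this ball outside a set of volume $O(\theta)$. Thus $b_1=b_2$. Two points lie on partners exactly when $F$ and $F'+b$ jump between the same two values at those points, so the charts agree. ∎

### 3.3 Lemma 3.1

We first estimate how $G$ changes along a tube of flow lines. We then use this estimate to bound $\alpha$, to treat regions with few sheets, and finally to treat all regions.

#### 3.3.1 Counting between two floors

A *floor* is a leaf or a sheet, plus a constant, in flow coordinates. Choose $\varepsilon=O(\delta)$ so that moving a point by Euclidean distance at most $2\delta$ changes $a$, and $z-f(a)$ for every floor $f$, by less than $\varepsilon$. Set

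$$G^\pm(a,z)=F(a,z\pm\varepsilon)-F'(a,z).$$

Given a disc $D$ in $a$-space, let $\langle\phi\rangle_f$ be the mean of $\phi(a,f(a))$ over $D$.

**LEMMA 3.2.** *Let $D$ have radius $r\ge\sqrt\delta$, and let its double $2D$ lie in $\{|a|\le2h\}$. Let $f,g$ be floors with $|f|,|g|\le3h$ over $2D$. Suppose that, over $2D$, at most $q$ sheets come within height $\varepsilon$ of the region between $f$ and $g$. For a number $b$, put*

$$E=\big\langle|G^+-b|+|G^--b|\big\rangle_f+q\Big(\frac\delta r+\alpha^2+\eta\Big)+\sup_{a\in D}\Big|\int_{f(a)}^{g(a)}|G-b|\,dz\Big|.$$

*Then, for every $b'$,*

$$b'-b\le C_1\big(E+\langle(b'-G^-)_+\rangle_g\big),\qquad b-b'\le C_1\big(E+\langle(G^+-b')_+\rangle_g\big),$$

*where $C_1$ does not depend on $h$.*

*Proof.* Suppose that $0\le\psi(y)\le\tilde\psi(y')$ whenever $|y-y'|\le2\delta$. Applying (2.1) to the sets $\{\psi>t\}$ and integrating in $t$ gives $\int\psi\,d\mu\le e^\eta\int\tilde\psi\,d\mu'$. The same holds with the measures exchanged.

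Let $a_0$ be the center of $D$. Put $K=(1-|a-a_0|/r)_+$ and $\tilde K=(1-(|a-a_0|-\varepsilon)/r)_+$. Then

$$\int_{f+\varepsilon<z\le g-\varepsilon}K\,d\mu\le e^\eta\int_{f<z\le g}\tilde K\,d\mu',\qquad\int_{g<z\le f}K\,d\mu'\le e^\eta\int_{g-\varepsilon<z\le f+\varepsilon}\tilde K\,d\mu.$$

Each sheet has volume $O(r^k)$ over $2D$. So replacing $e^\eta\tilde K$ by $K$ costs $O(qr^k(\eta+\delta/r))$. Add the two inequalities and use Claim 3.1(ii). With oriented Stieltjes integrals along flow lines, we obtain

$$\int_DK\Big[\int_{f+\varepsilon}^{g-\varepsilon}J\,dF-\int_f^gJ\,dF'\Big]da\le Cqr^k\Big(\frac\delta r+\alpha^2+\eta\Big).$$

Integration by parts shows that the bracket equals

$$J(G^--b)\big|_{z=g}-J(G^+-b)\big|_{z=f}-\int_f^g(G-b)\,\partial_zJ\,dz+O(q\varepsilon).$$

The last term accounts for shifting the endpoints by $\varepsilon$. Since $J$ is comparable to $1$, $\partial_zJ=O(1)$, and $\int K$ is comparable to $r^k$, the first assertion follows. Exchanging $f$ and $g$ in this computation gives the second. ∎

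Now fix $h$ so that Claim 3.1 holds and $5C_1h\le1/2$.

**Columns and boxes.** For $|a_*|\le h$, the *column* at $a_*$ is the region between the leaves through $(a_*,\pm2h)$. We use it only over discs about $a_*$ whose radii tend to zero with $\theta$. There it contains $\{|z|\le3h/2\}$ and lies in $\{|z|\le5h/2\}$. Given $b$, let

$$W(D)=\sup_{a\in D}\int_{\text{column}}|G(a,z)-b|\,dz<\infty.$$

This bounds the last term of $E$ when both floors lie in the column.

For $y=(a,z)$, define the box

$$B_t(y,r)=\{(a',z'):|a'-a|<tr,\ |z'-\ell_y(a')|<tr^2\}.$$

Let $q(y,r)$ be the number of sheets meeting $B_{10}(y,r)$. Suppose that $r\ge\max(\alpha,\sqrt\varepsilon)$. By Claim 3.1(iii), each such sheet crosses the flow line of $y$ within $O(r^2)$ of $y$. Hence, on each flow line of the column,

$$\int q((a,z),r)\,dz\lesssim mr^2.\tag{3.4}$$

Boxes are connected, and $F,F'$ change only across sheets. Therefore

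$$|G^\pm-G(y)|\le q(y,r)\quad\text{on }\ell_y\cap B_{10}(y,r).\tag{3.5}$$

#### 3.3.2 Bounding the angle

**LEMMA 3.3.** *We have $\alpha^2\lesssim\delta+(m\delta^2)^{2/3}$. In particular, $\alpha^2\lesssim\theta^2/m$ and $\alpha^2\lesssim\omega$.*

*Proof.* We may assume that $\alpha^2/\delta$ is large and use the chart of Observation 3.2. It provides discs $D_\pm$ of radius comparable to $\alpha$, and at most $\alpha$, such that on $v_j$

$$G^-\ge i_+-j\ \text{ over }D_+,\qquad G^+\le i_--1-j\ \text{ over }D_-.\tag{3.6}$$

Both discs lie in $\{|a|\le R\}$ for some $R$ with $\alpha\le R\lesssim\alpha$. Use the column at $0$. By (3.4), some $y_0=(0,z_0)$ with $|z_0|\le h$ has $q(y_0,R)\lesssim m\alpha^2$. Set

$$f=\ell_{y_0},\qquad b=G(y_0),\qquad E_0=m\alpha^2+m\delta/\alpha+1.$$

Let $D$ be either disc, and let $y$ lie in the column over $D$. Apply Lemma 3.2 with $g=\ell_y$ and $b'=G(y)$. By (3.5),

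$$|G(y)-b|\le C\big(q(y,\alpha)+E_0\big)+C_1W(D).$$

Integrating along flow lines gives $W(D)\le CE_0+W(D)/2$, so $W(D)\lesssim E_0$.

Now apply Lemma 3.2 with $g=v_j$ on each disc. Adding the two bounds obtained from (3.6) yields

$$\alpha^2/\delta\lesssim i_+-i_-+1\lesssim m\alpha^2+m\delta/\alpha+1.$$

The first term on the right is absorbed because $m\delta\le\theta^2$. This proves the main bound. The other two follow from (3.1) and the identity $(m\delta^2)^{2/3}=\delta^{2/3}(m^2\delta^2)^{1/3}$. ∎

A violation of (3.3) at one point persists over a disc, in the following sense.

**CLAIM 3.2.** *Let $r\ge\sqrt\delta$ and $w\ge C_2(r^2+\alpha^2)$ be small compared with $h$, where $C_2$ is a large constant. Let $(a,z)$ lie in or near the column, and let $D$ be the disc of radius $r$ about $a$.*

*(i) If $F(a,z-w)-F'(a,z)\ge b'$, then $G^-\ge b'$ over $D$ on the leaf through $(a,z-w/2)$.*

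*(ii) If $F(a,z+w)-F'(a,z)\le b'$, then $G^+\le b'$ over $D$ on the leaf through $(a,z+w/2)$.*

*Proof.* In (i), the sheets counted by $F(a,z-w)$ are at least $w/2$ below the leaf at $a$. The sheets of $M'$ not counted by $F'(a,z)$ are at least $w/2$ above it. By Claim 3.1(iii), none of these comes within $\varepsilon$ of the leaf over $D$. This gives (i), and (ii) is symmetric. ∎

#### 3.3.3 Boxes with few sheets

Set

$$r_0=(\theta/m)^{1/2},\qquad r_1=m^{-5/16},\qquad r_2=m^{-1/4},\qquad Q=m^{5/8}.$$

By Lemma 3.3, the estimates (3.4) and (3.5) apply at all three radii. For $j=1,2$, call $y$ *$j$-light* if $q(y,r_j)\le Q$. Every point is declared $0$-light.

**LEMMA 3.4.** *If a point $y$ of the column is $j$-light, with $j\in\{1,2\}$, then there is an integer $b_y$ such that*

$$F(a,z-r_0^2)\le F'(a,z)+b_y\le F(a,z+r_0^2)\qquad\text{on }B_8(y,r_j).$$

*Proof.* Write $B_t=B_t(y,r_j)$. By (3.1), we have $Q\sqrt\delta\le\theta$, and each of $\sqrt\delta$, $Q\delta$ and $r_0^2$ is at most $\theta r_j^2$.

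Call a point *free* if its height differs by more than $L\delta$ from that of every sheet of $M$ on its flow line. Here $L$ is a large constant. Every flow segment of height $3LQ\delta$ in $B_9$ contains a free point.

Let $y'\in B_9$ be free, and let $D$ be the disc of radius $\sqrt\delta$ about its flow line. By Claim 3.1(iii) for two leaves, $\ell_{y'}$ stays more than $\varepsilon$ from every sheet of $M$ over $D$. Each point of $M'$ is within height $\varepsilon$ of a sheet of $M$, so $\ell_{y'}$ also misses $M'$ over $D$. Thus $G^\pm=G(y')$ on this part of the leaf.

Let $y''\in B_9$ lie on the same flow line, within height $6LQ\delta$ of $y'$. Apply Lemma 3.2 with $f=\ell_{y'}$, $g=\ell_{y''}$ and $b=G(y')$. Leaves are Lipschitz, so over $2D$ the region between these floors has height $O(Q\delta+\sqrt\delta)$. Even after enlargement by $\varepsilon$, it lies in $B_{10}$. We may therefore take $q=Q$, and $|G-b|\le Q$ in this region. Consequently,

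$$E\lesssim Q(\sqrt\delta+\alpha^2+\eta)+Q(Q\delta+\sqrt\delta)\lesssim\theta.$$

For small $\theta$ we have $C_1E<1$. So, for integers $b'$ and inequalities holding on $\ell_{y''}$ over $D$,

$$G^-\ge b'\ \Longrightarrow\ b'\le G(y'),\qquad G^+\le b'\ \Longrightarrow\ b'\ge G(y').\tag{3.7}$$

If $y''$ is also free, this gives $G(y'')=G(y')$. By chaining such pairs, $G$ takes one value on the free points of each flow line in $B_9$. Free points form an open set on which $G$ is locally constant. Hence this value does not depend on the line. Call it $b_y$.

Suppose that an asserted inequality fails at a point of $B_8$. Apply Claim 3.2 with $r=\sqrt\delta$ and $w=r_0^2$, as Lemma 3.3 permits. It gives a point $y''\in B_9$ on whose leaf $G^-\ge b_y+1$ or $G^+\le b_y-1$. Taking a nearby free point $y'$ on the same flow line contradicts (3.7). ∎

Define

$$Z(y)=\sum_{j=0}^2\frac{r_0^2}{r_j^2}\,q(y,r_j).$$

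By (3.4), $\int Z\,dz\lesssim\theta$ on every flow line of the column.

**CLAIM 3.3.** *Let $y$ be a $j$-light point of the column, with $j\in\{0,1,2\}$. There is an integer $b_y$ with $|G(y)-b_y|\le Z(y)$ and the following property. For each disc $D$ lying within $8r_j$ of the flow line of $y$, some floor $g$ in the column satisfies*

$$\big\langle|G^+-b_y|+|G^--b_y|\big\rangle_g\le4\,\frac{r_0^2}{r_j^2}\,q(y,r_j).$$

*Proof.* For $j=0$, take $b_y=G(y)$ and $g=\ell_y$, and use (3.5).

For $j\ge1$, Lemma 3.4 bounds $|G-b_y|$ and $|G^\pm-b_y|$ by $F(a,z+r_0^2)-F(a,z-r_0^2)$. At $y$, this difference is at most $q(y,r_0)$. Consider the translates of $\ell_y$ by amounts between $0$ and $r_j^2$, directed toward the middle of the column. On each flow line, the mean of the difference over these translates is at most $2r_0^2q(y,r_j)/r_j^2$. One translate therefore has the required mean over $D$. ∎

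#### 3.3.4 Passing through the three scales

Fix a column at $a_*$. By (3.4), some $y_0=(a_*,z_0)$ with $|z_0|\le h$ has $q(y_0,r_2)\lesssim m^{1/2}$. This point is $2$-light. Let $b=b_{y_0}$ be its integer for $j=2$.

Let $D$ be any disc of radius $r\ge\sqrt\delta$ lying within $8r_2$ of $a_*$. Claim 3.3, applied to $y_0$, supplies a floor $f$ for which the first term of $E$ is $O(mr_0^2)=O(\theta)$. Hence, for every floor $g$ in the column, Lemma 3.2 holds with

$$E\le C(\theta+m\delta/r)+W(D).\tag{3.8}$$

**LEMMA 3.5.** *Let $j\in\{0,1,2\}$, and let $D$ have radius $r_j$ and center within $(3-j)r_2$ of $a_*$. Then $W(D)\lesssim\theta+m\delta/r_j$. Moreover, each $j$-light point $y$ of the column over $D$ satisfies*

$$|G(y)-b|\lesssim Z(y)+\theta+m\delta/r_j.$$

*Proof.* We use induction on $j$. If $y$ is $j$-light, take $g$ and $b'=b_y$ from Claim 3.3. Lemma 3.2 and (3.8) give

$$|G(y)-b|\le C\big(Z(y)+\theta+m\delta/r_j\big)+C_1W(D).\tag{3.9}$$

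If $y$ is not $j$-light, let $i$ be the largest index below $j$ for which it is $i$-light. Its flow line is within $(4-j)r_2\le(3-i)r_2$ of $a_*$. By induction,

$$|G(y)-b|\lesssim Z(y)+\theta+m\delta/r_i.$$

Such a point is not $(i+1)$-light. By (3.4), these points occupy height $O(mr_{i+1}^2/Q)$ on each flow line. Integration therefore gives

$$W(D)\le C\Big(\theta+\frac{m\delta}{r_j}+\sum_{i<j}\frac{mr_{i+1}^2}{Q}\cdot\frac{m\delta}{r_i}\Big)+\frac12W(D).$$

By (3.1), the two possible summands satisfy

$$\frac{mr_1^2}{Q}\cdot\frac{m\delta}{r_0}=\theta^{-1/2}m^{5/4}\delta\le\theta^{3/2},\qquad\frac{mr_2^2}{Q}\cdot\frac{m\delta}{r_1}=m^{19/16}\delta\le\theta^2.$$

This bounds $W(D)$, and (3.9) gives the pointwise bound. ∎

**Proof of Lemma 3.1.** Since $m\delta/r_2\le\theta^2$, Lemma 3.5 gives $W(D)\lesssim\theta$ for the disc of radius $r_2$ about $a_*$. Thus (3.2) holds on that disc. At most one integer $b$ can satisfy (3.2) on a given flow line. Hence $b$ is locally constant in $a_*$, and so is the same for all $|a_*|\le h$.

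Next let $D$ be centered at $a_*$ with radius $r=\sqrt\delta+L'm\delta$, where $L'$ is a large constant. For small $\theta$ we have $r\le r_2$, and (3.8) gives $E\lesssim\theta+1/L'$. So we may assume $C_1E<1$. Put $w=C_2(r^2+\alpha^2)=O(\omega)$. If (3.3) failed at $(a_*,z)$, Claim 3.2 would give a leaf on which $G^-\ge b+1$ or $G^+\le b-1$ over $D$. This contradicts Lemma 3.2. ∎

## 4 Step 2: Bounding the Metric and the Spectrum

**LEMMA 4.1.** *There is a diffeomorphism $\Phi:M\to M'$ with $|\Phi(p)-p|\lesssim\omega$ and $|d\Phi(X)|=(1+O(\omega))|X|$ for all tangent vectors $X$.*

*Proof.* Let $\Phi(p)$ be the point where the normal line at $p$ meets the partner of the sheet through $p$. By Theorem 3.1, this point is within $O(\omega)$ of $p$, and nearby points of $M$ use the same partner graph. The intersection is transverse, so $\Phi$ is smooth.

Write $\Phi=p+t\mathbf n$, with $\mathbf n$ a local unit normal. Then

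$$d\Phi(X)=\big(X+t\,d\mathbf n(X)\big)+dt(X)\,\mathbf n.$$

The first term is tangent to $M$ and has length $(1+O(\omega))|X|$. By Observation 3.1 and Lemma 3.3, the angle between $T_pM$ and $T_{\Phi(p)}M'$ is $O(\sqrt\omega)$. Hence $|dt(X)|\lesssim\sqrt\omega\,|X|$. The two terms are orthogonal, which gives the length estimate.

If $\Phi(p)=\Phi(\tilde p)$, then $p$ and $\tilde p$ lie on the same sheet of one chart. Short normal segments of a graph with bounded Hessian are disjoint, so $p=\tilde p$. Finally, each $y\in M'$ is within $\delta$ of the center of some chart. The point nearest to $y$ on the partner of its sheet is mapped to $y$. ∎

**LEMMA 4.2.** *$M$ and $M'$ are ambient isotopic.*

*Proof.* Average the orthogonal projections onto the normal lines of $M$, using a smooth partition of unity at a small constant scale. By Observation 3.1, the average is close to a rank-one projection. Its top eigenspace is therefore a smooth line field on a neighborhood of $M$ of constant width. Near the center of each chart, this field is nearly vertical. Its integral curves cross the sheets there transversely and in the order of their indices.

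Slide each point of $M$ along its curve at constant speed, so that it reaches the partner sheet at time $1$. By Theorem 3.1, this is well defined and smooth, and each path has length $O(\omega)$. At every time the map is an immersion, because in a flow box it is a graph over the original sheet.

Two colliding points would lie on one short integral curve inside one chart. Their starting points and endpoints have the same order on that curve, so they cannot collide. The final map is onto $M'$, since the curve through any point of $M'$ meets the partner of its sheet. The isotopy extension theorem [14, Chapter 8] extends this isotopy of embeddings to $\mathbb R^{k+1}$. ∎

**Proof of Theorem 2.1.** Only the eigenvalue bound remains. Pullback by $\Phi$ changes volume elements and lengths of gradients by factors $1+O(\omega)$. It therefore changes every Rayleigh quotient by such a factor. The min-max principle completes the proof. ∎

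The same comparison controls eigenfunctions. Let $f$ be the pullback of an eigenfunction of $M'$ with eigenvalue $\lambda>0$, normalized in $L^2(M)$. For every test function $\psi$,

$$\Big|\int_M(\nabla f\cdot\nabla\psi-\lambda f\psi)\Big|\lesssim\omega\sqrt\lambda\,\big(\|\nabla\psi\|_2^2+\lambda\|\psi\|_2^2\big)^{1/2}.$$

If $f_i$ are the coefficients of $f$ in an orthonormal eigenbasis of $M$, duality gives $\sum_if_i^2(\lambda_i-\lambda)^2/(\lambda_i+\lambda)\lesssim\omega^2\lambda$. Thus, for $0<\gamma\le1$, the function $f$ is within $O(\omega/\gamma)$ in $L^2$ of the span of the eigenfunctions with $|\lambda_i-\lambda|\le\gamma\lambda$.

## 5 Lower Bounds

Let $S$ be the unit sphere in $\mathbb R^{k+1}$, with polar angle $\varphi\in[0,\pi]$. For an integer $l\ge1$, the function $l^{-2}\cos l\varphi$ is smooth on $S$. Its Hessian is $O(1)$, since $|\sin l\varphi|\le l\sin\varphi$.

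Our examples are unions of $O(j)$ radial graphs with curvature $O(1)$. Dilating by a constant and taking $j$ comparable to a small multiple of $m$ puts them in $\mathcal H(m)$. We write $\approx$ for $(O(\tau),O(\tau))$-closeness, where $\tau$ is small.

**LEMMA 5.1.** *Let $p_1,p_2\ge1/4$ be integrable functions of $\varphi$, with $p_1\le4$. If $|\int_I(p_1-p_2)\,d\varphi|\lesssim\tau$ for every interval $I\subset[0,\pi]$, then $p_1\mu_S\approx p_2\mu_S$.*

*Proof.* Treat the hemispheres separately. For $\varphi\le\pi/2$, let $P_i(\varphi)=\int_0^\varphi p_i\sin^{k-1}$. The second mean value theorem gives $|P_1-P_2|\lesssim\tau\sin^{k-1}\varphi$. Multiply $p_1$ by a constant $1+O(\tau)$ to equalize the total masses. The estimate persists because $p_1\le4$.

To the right of $\varphi$, both densities are at least a constant times $\sin^{k-1}\varphi$. Hence $P_1(\varphi)\le P_2(\min(\varphi+C\tau,\pi/2))$, and likewise with the indices exchanged. Monotone transport along meridians thus moves mass by $O(\tau)$. ∎

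**Proof of Theorem 2.2(i).** Two concentric spheres with radius ratio $1+c\delta$ give a relative eigenvalue difference of order $\delta$. It remains to obtain one of order $m^2\delta^2$.

Choose an even integer $l$ with $1/l$ comparable to a small multiple of $m\delta$, and put $\tau=1/(jl)$. Let $\Sigma$ be the radial graph of $1+l^{-2}(1-\cos l\varphi)$. We compare the following unions with multiplicity:

$$M=j\Sigma+jS,\qquad M'=(j+1)\Sigma+(j-1)S.$$

To make them embedded, dilate the copies of $\Sigma$ by distinct factors just above $1$, and those of $S$ by distinct factors just below $1$. This has an arbitrarily small effect on the estimates.

In radial coordinates, $\mu_\Sigma$ has density $A(\varphi)=1+O(l^{-2})$, with period $2\pi/l$. Choose $\zeta\ge0$ with the same period and mean as $A$, supported within $\tau$ of the zeros of $1-\cos l\varphi$. We transform $\mu_{M'}$ into $\mu_M$ in three moves.

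1. On $\Sigma$, replace the density $(j+1)A$ by $jA+\zeta$.
2. Move the mass $\zeta$ radially to $S$, a distance $O(\tau^2)$.
3. On $S$, replace $j-1+\zeta$ by $j$.

After division by $j$, the first and third moves satisfy Lemma 5.1. Thus $\mu_M\approx\mu_{M'}$, and the choice of $l$ makes them $(\delta,\delta)$-close.

The first positive eigenvalue of $S$ is $k$. Since $l$ is even, $\Sigma$ is centrally symmetric, so its coordinate functions have mean zero. Using them as test functions gives

$$\lambda_2(\Sigma)\le\frac{k\,\mathrm{vol}(\Sigma)}{\int_\Sigma|y|^2}\le k(1-cl^{-2}).$$

As $\Sigma$ is $O(1)$-bi-Lipschitz to $S$, it has $O(1)$ eigenvalues below $k$. So some open interval $I\subset(k(1-cl^{-2}),k)$, of length $\gtrsim l^{-2}$, contains no eigenvalue of $\Sigma$ or $S$. Below $I$, the hypersurface $\Sigma$ has at least two eigenvalues and $S$ has one. Hence $M'$ has more eigenvalues below $I$ than $M$ has.

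Let $i$ be the first index with $\lambda_i(M)\ge\sup I$. Then $0<\lambda_i(M')\le\inf I$. The relative difference is $\gtrsim l^{-2}\gtrsim m^2\delta^2$. ∎

**Proof of Theorem 2.2(ii).** We make $j$ wrinkled spheres imitate $j+1$ round ones. Take $j=l^2$, $H=j^{-1/4}$ and $\tau=j^{-5/4}$. With $\chi(s)=s(1-s)$ and $\kappa\in[0,12]$, set

$$R(\varphi,s)=1+Hs+\frac\kappa j\,\chi(s)\cos l\varphi,\qquad0\le s\le1.$$

Let $M$ consist of the radial graphs $R(\cdot,s_i)$, where $s_i=(i-\frac12)/j$ and $1\le i\le j$. They are disjoint because $\partial_sR>0$. Let $M'$ consist of the spheres of radii $1+H(i-\frac12)/(j+1)$, for $1\le i\le j+1$.

The volume density of the layer $s$ is

$$R^{k-1}\sqrt{R^2+R_\varphi^2}=(1+Hs)^k+\frac1j\Big(k\kappa\chi\cos l\varphi+\frac{\kappa^2\chi^2}2\sin^2l\varphi\Big)+O(\tau).$$

Since $\int_0^1\chi^2=1/30$, we have, uniformly in $\kappa$ as $j\to\infty$,

$$\mathrm{vol}(M)-\mathrm{vol}(M')=\mathrm{vol}(S)\big(\kappa^2/120-1+o(1)\big).$$

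Choose $\kappa$ so that the volumes are equal. We now simplify $\mu_M$ in three moves, each preserving $\approx$.

First, Lemma 5.1 replaces the density on layer $i$ by its mean over a period, $A_i=(1+Hs_i)^k+O(1/j)$. The integrals of the difference over intervals are $O(1/(jl))$, as required.

Second, replace the masses $A_i$ at the points $s_i$ by $j'(1+Hs)^k\,ds$, where $j'=j+O(1)$ preserves the total mass. The two distribution functions differ by $O(1)$. So monotone transport changes $s$ by $O(1/j)$, and changes the radius by $O(H/j)=O(\tau)$.

Third, write the radius as $1+Ht$. Then $t=s+\gamma\chi(s)\cos l\varphi$, where $\gamma=\kappa j^{-3/4}$. For fixed $\varphi$, this is a diffeomorphism of $[0,1]$. With respect to $dt\,d\mu_S$, the density becomes

$$j'\big[(1+Ht)^k+\gamma\,e(t)\cos l\varphi+O(\gamma^2)\big],$$

with $e$ bounded. Since $\gamma/l+\gamma^2=O(\tau)$, Lemma 5.1 removes the last two terms on each sphere $t=\text{const}$.

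Thus $\mu_M\approx j'(1+Ht)^k\,dt\,d\mu_S$. The second move alone gives the same statement for $\mu_{M'}$, with a constant $j''$. Equality of the volumes forces $j''/j'=1+O(\tau)$. Hence $\mu_M\approx\mu_{M'}$, although $M$ has $j$ components and $M'$ has $j+1$. In particular, $\lambda_{j+1}(M')=0<\lambda_{j+1}(M)$. ∎

## 6 Discussions

**Dependency on $m$.** For a shape with a bounded number of nearby sheets, the admissible noise is a constant fraction of the radius of curvature, and the spectral error is $O(\delta)$. This holds however large the shape is and however extensively it nearly touches itself.

**Dependency on volume.** The condition $\eta\le c/m$ has the right order. Stacks of $j$ and $j+1$ nearly coincident spheres can be $(\delta,O(1/j))$-close for arbitrarily small $\delta$. The same example shows why the total volume is part of the input in Corollary 2.1.

**Higher codimension?** Theorem 2.1 fails in codimension two, even for bounded $m$. In $\mathbb R^3$, the boundaries of a thin annulus and a thin Möbius band around the same circle have bounded curvature. They are $(\delta,\delta)$-close with $\delta\to0$ as the width shrinks, yet only one is connected. Rotating these curves gives examples in every dimension. The stability theorem of [10] does hold in every codimension, so neither result contains the other.

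**Future directions.** Corollary 2.1 specifies an estimator: return any member of $\mathcal H(m)$ that fits the sample. We do not give an efficient algorithm for finding one, and we do not claim that the sample size is optimal. Our lower bounds use disconnected hypersurfaces and the noise model (2.1). It remains open whether connectedness, or the narrower model of [10], permits more noise.

## A Proof of Observations 3.1 and 3.2

We use two standard facts. First, suppose that a point of $M$ lies within $1/1000$ of the origin and that its tangent plane is within angle $1/100$ of horizontal. Then $M$ contains a graph through that point over $D_0=\{|x|\le1/100\}$, with slope at most $1/10$ and Hessian at most $2$. This follows by continuation from $\|D^2u\|\le(1+|\nabla u|^2)^{3/2}$; see also [6, 15].

Second, a nonnegative function $\phi$ on $\mathbb R^k$ with Hessian $O(1)$ satisfies Glaeser's inequality [13]:

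$$|\nabla\phi|\lesssim\sqrt\phi.\tag{A.1}$$

**Tangent planes of $M$.** Suppose that $p,\tilde p\in M$ are a small distance $d$ apart, and that their tangent planes make an angle $\beta\ge L\sqrt d$ with $L$ large. Write $M$ near $p$ as a graph $u$ over $T_pM$. Follow a unit speed geodesic from $\tilde p$ with initial vertical speed $\sin\beta$, and let $\phi(t)=z-u(x)$ along it.

Then $|\phi(0)|\lesssim d$, $\phi'(0)\ge\beta/2$ and $|\phi''|\lesssim1$. So $\phi$ has a zero in $[-\sqrt d,\sqrt d]$ at which $\phi'>0$. But the graph is open in the embedded hypersurface $M$, so $\phi$ vanishes near this zero. This contradiction shows that $\beta\lesssim\sqrt d$.

**Sheets of $M$.** For small $\rho$, every point of $M\cap B(p,\rho)$ now lies on a graph over $D_0$. Two such graphs agree on an open and closed set, so they are equal or strictly ordered. Each has volume $\gtrsim1$ inside a unit ball, so there are $O(m)$ of them. Extend them to $\mathbb R^k$ by composing with a fixed smooth $1$-Lipschitz map $\mathbb R^k\to D_0$ that has bounded second derivatives and is the identity on $\{|x|\le1/200\}$. This preserves their order.

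**A tilted sheet crosses many sheets.** Suppose that $\alpha^2/\delta$ is large, and let $p,p'$ attain $\alpha$. In the coordinates at $p$, let $\gamma$ be a unit speed geodesic of $M'$ from $p'$, with initial vertical speed $\sin\alpha$. Put $t_0=c_0\alpha$ for a small constant $c_0$. Since $|\gamma''|\le1$, for $|t|\le t_0$ we have

$$|x(\gamma)|\le3c_0\alpha,\qquad|z(\gamma)|\le3c_0\alpha^2,\qquad\frac{d}{dt}z(\gamma)\ge\alpha/2.$$

Let $\phi_i(t)=z-u_i(x)$ along $\gamma$. Suppose that $|\phi_i|\le2\delta$ somewhere on this arc. Applying (A.1) to the gap between $u_i$ and the sheet through $p$ shows that $|\nabla u_i|\lesssim\sqrt{c_0}\,\alpha$ on $\{|x|\le3c_0\alpha\}$. Thus $\phi_i'\ge\alpha/4$, and the set $\{|\phi_i|\le2\delta\}$ has length at most $16\delta/\alpha$.

These sets cover $[-t_0/2,t_0/2]$, because $M'\subset M^\delta$. So at least $c_0\alpha^2/(16\delta)$ indices occur on that interval. Each of them satisfies

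$$\pm\phi_i(\pm t_0)\ge c_0\alpha^2/8-2\delta\ge c_0\alpha^2/16.\tag{A.2}$$

There are only $O(m)$ sheets, so $\alpha^2\lesssim m\delta$. This bound also holds when $\alpha^2/\delta$ is bounded.

In particular, $\alpha$ is small. Every tangent plane of $M'$ is within angle $\alpha$ of a tangent plane of $M$ at distance at most $\delta$. This gives the angle estimate, and it lets us construct the sheets of $M'$ in the same way. Observation 3.1 follows.

For Observation 3.2, let $v_j$ contain the arc, and let $x_\pm=x(\gamma(\pm t_0))$. Let $i_-$ and $i_+$ be the least and greatest indices found above. The three sheets involved have slopes $O(\alpha)$ near $x_\pm$. Hence (A.2) persists, with a smaller constant, on discs of radius $c\alpha$. ∎

## B Proof of Claim 3.1

The field $\xi$ is locally Lipschitz. It is smooth up to the boundary between consecutive sheets $u_i$, and it crosses them transversely. So the usual variational equation $\dot Y=D\xi\,Y$ holds along its flow.

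Let $Y^\perp$ be the component of $Y$ orthogonal to $\xi$. Differentiating gives

$$\frac12\frac d{dt}|Y^\perp|^2=Y^\perp\cdot D\xi\,Y^\perp.$$

Up to sign, the right side is the second fundamental form of a leaf. It is therefore $O(|Y^\perp|^2)$, however close together the sheets are. Likewise, $\operatorname{div}\xi$ is the trace of this form and is $O(1)$.

A derivative of $\Psi$ in an $a$-direction is horizontal and differs from such a field $Y$ by a multiple of $\xi$. Since $\xi$ is nearly vertical, its length is comparable to $|Y^\perp|$. Gronwall's inequality now bounds $D\Psi$ and its inverse. As $\Psi$ is a bijection of the convex slab $\{|z|\le1\}$, it is bi-Lipschitz.

For any leaf or sheet $f$, the derivative of $z-f(x)$ with respect to $z$ along a flow line lies in $[0.99,1.01]$. Thus $f$ is a Lipschitz graph over $a$, proving (i). This also shows that vertical distance to $f$ is comparable to the height difference along a flow line.

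Take $h$ so small that $\Psi(\Omega)\subset B(p,\rho/10)$. Set $J=|\det(\partial_a\Psi,\xi)|$. It is comparable to $1$ at $z=0$, and its logarithmic derivative along the flow is $\operatorname{div}\xi$. A graph with upward unit normal $\mathbf n$ has volume element $J\,da/(\xi\cdot\mathbf n)$.

On $M$ we have $\mathbf n=\xi$. A point of $M'\cap B(p,\rho/2)$ is within $\delta$ of a sheet of $M$. By (A.1), the slope of the leaf through that point differs from the slope of this sheet by $O(\sqrt\delta)$. Hence $|\mathbf n-\xi|\lesssim\alpha$ on $M'$, proving (ii).

Finally, view $f$ and $g$ as functions of $x$. Compare the slope of $g$ with that of the leaf through $(x,g(x))$, and compare this leaf with $f$ using (A.1). We obtain

$$|\nabla(g-f)|\lesssim|g-f|^{1/2}+\alpha.$$

So $(|g-f|+\alpha^2)^{1/2}$ is $O(1)$-Lipschitz. The points of $g$ over $a$ and $a'$ are $O(|a-a'|)$ apart, and the two notions of height difference are comparable. This proves (iii). When $g$ is a leaf, the term $\alpha$ does not arise. ∎

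## C Proof of Corollary 2.1

Choose a maximal subset of $M$ with pairwise distances greater than $4\delta$, and partition space into its Voronoi cells. Each cell contains the ball of radius $2\delta$ about its site. By (2.1), its $\nu$-mass is $\gtrsim\delta^k$. Thus there are $O(V\delta^{-k})$ cells. The support of $\nu$ lies in $M^\delta$, so it meets each cell in a set of diameter at most $10\delta$.

By the Chernoff and union bounds, every cell receives between $e^{-\eta}$ and $e^\eta$ times its expected number of points, except with probability

$$O(V\delta^{-k})\exp(-c\,\eta^2n\delta^k/V)\le\beta.$$

The total mass of $\nu$ lies between $e^{-\eta}V$ and $e^\eta V$. Hence the weighted sample is $(10\delta,2\eta)$-close to $\nu$, and therefore $(11\delta,3\eta)$-close to $\mu_M$. Any $M'$ as in the statement is $(22\delta,6\eta)$-close to $M$, so Theorem 2.1 applies. ∎
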